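# On necessary and sufficient conditions for the Bayes optimality of discriminant analysis and mutual information in linear feature extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petridis and Perantonis proved that linear discriminant analysis (LDA), heteroscedastic discriminant analysis (HDA) and maximization of mutual information (MMI) are Bayes optimal, each under a suitable model, when the number $m$ of features is at least the dimension $d$ of the source subspace. They asked for necessary conditions. We prove converses at all three levels of their hierarchy. For almost every gaussian problem with $m<d$, no subspace is optimal for two of HDA, MMI and the Bayes error, unless the Bayes error is the same for all subspaces. For homoscedastic gaussian classes with $m<d$ and any configuration of means, LDA is Bayes optimal only for a null set of priors. For smooth positive densities, $m\ge d$ is the weakest condition on the likelihood ratios that makes MMI Bayes optimal. For arbitrary distributions, we find a condition, strictly weaker than $m\ge d$, that is necessary and sufficient for MMI to be optimal under all class-dependent error costs.

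*Keywords:* Linear feature extraction; Linear discriminant analysis; Heteroscedastic discriminant analysis; Mutual information; Bayes error; Necessary conditions

## 1. Introduction

Discriminant linear feature extraction (DLFE) replaces an observation by $m$ linear features chosen for classification. The natural objective is the Bayes error of the features, but it is hard to optimize, and LDA, HDA or MMI is commonly used instead.

Petridis and Perantonis [1] related these criteria through three nested models: the homoscedastic gaussian model (HOG), the heteroscedastic model of Kumar and Andreou (KAH) [2], and the zero information loss model (ZIL). In each, a source subspace of dimension $d$ carries all the class information, and the corresponding criteria are Bayes optimal when $m\ge d$. Finding necessary conditions was left open [1, Section 7.3].

Lossless reduction has been studied extensively. Cook and Forzani [3] developed its gaussian likelihood theory. Silva et al. [4] and Györfi et al. [5] characterized representations that perform as well as the *full observation*. When $m<d$, the relevant comparison is instead with the *best $m$ features*. Here LDA is known to be suboptimal in general, which has led to direct minimization of the error [6–8] and to weighted Fisher criteria [9]. Optimal projections for several divergences between two gaussians with equal means are studied in Ref. [10]. Duchi et al. [11] characterized the losses that rank quantizers identically for all distributions. To our knowledge, it has remained open how large the set of gaussian problems is on which the criteria succeed with $m<d$.

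This paper has three aims:

- to find the exact scope of the Bayes optimality of MMI without gaussian assumptions;
- to prove that $m\ge d$ is necessary for optimality and equivalence of the criteria in almost every nontrivial gaussian problem;
- to remove, under the HOG model, all exceptions concerning the class means from the statements on Bayes optimality.

The first aim is met by Propositions 2 and 3. The other two are met by Propositions 4 and 5, which are the main results. Proposition 4 rests on a common linear form of the stationarity conditions. Proposition 5 rests on a transcendence argument: the LDA subspace is algebraic in the priors, whereas the Bayes stationarity condition involves gaussian integrals depending on their logarithms.

Section 2 recalls the criteria and models. Section 3 treats MMI for general distributions. Section 4 derives the stationarity conditions, and Section 5 states the gaussian converses. Examples follow in Section 6 and open questions in Section 7. The longer proofs are in the Appendix.

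## 2. Foundations

### 2.1. The DLFE problem and the criteria

Let $X\in\mathbb R^n$ be the observation and $\Omega\in\{1,\dots,K\}$, $K\ge2$, the class, with priors $\pi_k>0$. Fix $1\le m<n$. For an $m$-dimensional subspace $S$ with basis matrix $A$, put $X_S=A^\top X$, and let $\eta_k$ be the posterior probability of class $k$ given $X_S$.

We call $S$ *Bayes optimal* if it minimizes
$$P_e(S)=1-\mathbb E\max_k\eta_k$$
among subspaces of dimension $m$. It is *MMI optimal* if it maximizes $\mathcal I(\Omega;X_S)$, that is, minimizes the equivocation $\mathcal H(\Omega|X_S)$. It is *LDA* or *HDA optimal* if it maximizes, respectively [1, Eqs. (8), (27)],
$$J_{\rm LDA}=\log\frac{|A^\top\Sigma A|}{|A^\top\bar\Sigma A|},\qquad J_{\rm HDA}=\log\frac{|A^\top\Sigma A|}{\prod_k|A^\top\Sigma_kA|^{\pi_k}}.$$
Here $\Sigma$ is the overall covariance, $\Sigma_k$ are the class covariances and $\bar\Sigma=\sum_k\pi_k\Sigma_k$. Logarithms are natural. For gaussian classes,
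$$J_{\rm HDA}=2\sum_k\pi_k\,\mathrm{KL}(p_k^S\,\|\,\phi),\tag{1}$$
where $p_k^S$ are the class densities of $X_S$ and $\phi$ is the gaussian density with the overall mean and covariance of $X_S$.

### 2.2. The models

The *source dimension* $d$ is the least number of linear features that determine the posterior given $X$. The ZIL model holds with $m$ features exactly when $m\ge d$. For positive $C^1$ class densities $p_k$, the *source subspace* is the span of all vectors $\nabla\log(p_j/p_k)(x)$, and its dimension is $d$.

**Definition 1 (gaussian models).** A problem belongs to KAH($d$) if its source dimension is $d$ and, in suitable linear coordinates, $X$ consists of a source vector with nonsingular class laws $\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^d$ and a gaussian noise vector independent of source and class. It belongs to HOG($d$) if the coordinates can be chosen so that all $\Sigma_k=I$.

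Under HOG($d$), the means affinely span $\mathbb R^d$, so $K\ge d+1$, and $J_{\rm LDA}=J_{\rm HDA}$. In either model, *almost every* refers to Lebesgue measure on the priors and the free source parameters. The noise and the coordinates are arbitrary.

**Proposition 1** ([1, Propositions 2, 5, 6]). *Let $m\ge d$. Every MMI optimal subspace is Bayes optimal. Under KAH($d$), HDA and MMI have the same optimal subspaces. Under HOG($d$), so does LDA.*

## 3. Exact conditions for Bayes optimality of the MMI criterion

The hypothesis $m\ge d$ survives a change of error costs, and it survives a change of the distribution of $X$ that preserves the likelihood ratios. Each invariance leads to an exact condition.

### 3.1. Changing the costs

If an error on class $k$ costs $c_k>0$, the least risk attainable from $X_S$ is
$$\mathcal R_c(S)=\mathbb E\Big[\sum_kc_k\eta_k-\max_kc_k\eta_k\Big].$$
This equals $\sum_kc_k\pi_k$ times the Bayes error for priors proportional to $c_k\pi_k$.

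**Definition 2 (UBS model).** The class distributions satisfy the *uniformly best subspace* model if some $m$-dimensional subspace is Bayes optimal for all priors.

For two classes, it is classical that information measures are mixtures of Bayes risks; see Ref. [12]. We need a form valid for every $K$.

**Lemma 1.** *Let $c_1,\dots,c_K$ be independent, with $\Pr(c_k\le x)=e^{-1/x}$ for $x>0$. Then $\mathcal H(\Omega|X_S)=\mathbb E_c\,\mathcal R_c(S)$.*

**Proof.** Fix a probability vector $\eta$. Write $\sum_kc_k\eta_k-\max_kc_k\eta_k$ as the integral over $x>0$ of the nonnegative function $\sum_k1\{c_k\eta_k>x\}-1\{\max_kc_k\eta_k>x\}$. With $v=1/x$, its expectation is
$$\int_0^\infty\Big[\sum_k(1-e^{-\eta_kv})-(1-e^{-v})\Big]\frac{dv}{v^2}
=\sum_k\eta_k\int_0^\infty\frac{e^{-\eta_kv}-e^{-v}}{v}\,dv=-\sum_k\eta_k\log\eta_k,$$
by integration by parts and Frullani's integral. Terms with $\eta_k=0$ are omitted. Now average over $X_S$. □

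**Proposition 2.** *For arbitrary class distributions and any fixed prior, the following are equivalent:*

(a) *the UBS model holds;*

(b) *MMI optimal subspaces exist, and each of them minimizes $\mathcal R_c$ for every $c$.*

**Proof.** That (b) implies (a) is immediate. Conversely, let $S_0$ be uniformly best. By Lemma 1 it is MMI optimal. If $S$ is any MMI optimal subspace, then $\mathcal R_c(S)-\mathcal R_c(S_0)$ is a nonnegative continuous function of $c$. By Lemma 1 it has mean zero under a positive density, so it vanishes identically. □

ZIL implies UBS, and Example 1 satisfies UBS with $d=n>m$. Thus Proposition 2 strictly extends the first assertion of Proposition 1.

### 3.2. Changing the distribution of the observation

A *reweighting* is a problem with joint density proportional to $c_kw(x)p_k(x)$, where $c_k>0$ and $w\ge0$.

**Proposition 3.** *Let the $p_k$ be positive and $C^1$. If $m\ge d$, MMI is Bayes optimal for every reweighting. If $m<d$, there is a reweighting for which no MMI optimal subspace is Bayes optimal.*

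See Appendix A.1 for the proof.

## 4. Formal similarity of the stationarity conditions

Consider gaussian classes with $n=d>m$. Choose orthonormal coordinates $(s,z)$ with $s=X_S$. The *projected problem* consists of the functions
$$f_k=\pi_kp_k^S=e^{q_k}\quad\text{on }\mathbb R^m,\qquad p_k^S=\mathcal N(\nu_k,\Gamma_k).$$
Put $f=\sum_kf_k$, so that $\eta_k=f_k/f$, and let $D_k$ be the Bayes decision regions.

A tuple $g=(g_1,\dots,g_K)$ of functions of $s$ is *admissible* if the $g_k$ are affine (under KAH) or constant (under HOG). Each discarded coordinate $z_i$ gives an admissible tuple $g^i_k(s)=\mathbb E[z_i\mid s,\Omega=k]$. For the Bayes, HDA and MMI criteria, put
$$u_k^{\rm B}=1_{D_k},\qquad u_k^{\rm H}=\log(f_k/\phi),\qquad u_k^{\rm M}=\log\eta_k,$$
and define linear maps from admissible tuples to $\mathbb R^m$ by
$$L^Cg=-\sum_k\int u_k^C\,\nabla(f_kg_k)\,ds,\qquad C\in\{{\rm B,H,M}\}.\tag{2}$$
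These maps depend only on the projected problem.

**Lemma 2.** *If $S$ is optimal for criterion $C$, then $L^Cg^i=0$ for all $i$.*

For $C\in\{{\rm H,M}\}$, integration by parts gives
$$L^Cg=\sum_k\pi_k\mathbb E_k[g_k\nabla u_k]=\sum_k\pi_k\big(g_k(\nu_k)a_k+T_k\Gamma_k\nabla g_k\big),\tag{3}$$
where $\mathbb E_k$ is expectation in class $k$, $a_k=\mathbb E_k\nabla u_k$ and $T_k=\mathbb E_k\nabla^2u_k$.

For $C={\rm B}$, the $k$th term of Eq. (2) is the integral of $f_kg_k$ times the inward unit normal over $\partial D_k$. Under HOG, if each boundary facet $F_{jk}$ is a tie of just two classes, we obtain
$$L^{\rm B}g=\sum_{j<k}\Big(\int_{F_{jk}}f_j\Big)(g_j-g_k)\frac{\nu_j-\nu_k}{|\nu_j-\nu_k|},\qquad
L^{\rm M}g=\sum_{j<k}\Big(\int\frac{f_jf_k}{f}\Big)(g_j-g_k)(\nu_j-\nu_k).\tag{4}$$
The first sum runs over the facets that are present.

Call a projected problem *reduced* if there is no $e\ne0$ with $\partial_e(q_j-q_k)\equiv0$ for all $j,k$.

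**Lemma 3.** *An HDA or MMI optimal subspace has a reduced projected problem. For a reduced problem, $L^{\rm H}$ and $L^{\rm M}$ have rank $m$.*

The next lemma says that a second criterion always adds an equation, outside a null set.

**Lemma 4.** *Assume KAH, or HOG with $K\ge m+2$. For almost every projected problem:*

(a) *the map $g\mapsto(L^{\rm H}g,L^{\rm M}g)$ has rank greater than $m$;*

(b) *if the Bayes rule is nonconstant, so does $g\mapsto(L^Cg,L^{\rm B}g)$ for $C={\rm H,M}$.*

These lemmas are proved in Appendices A.2–A.4.

## 5. Necessity of zero information loss for gaussian classes

### 5.1. Almost every problem

Call a problem *trivial* if $P_e(S)=1-\max_k\pi_k$ for every $m$-dimensional $S$. In that case no $m$ features improve on guessing, and every subspace is Bayes optimal. A HOG problem with $d\ge1$ is never trivial.

**Proposition 4.** *Let $1\le m<d$. For almost every problem in KAH($d$), and for almost every problem in HOG($d$):*

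(a) *no subspace is both HDA and MMI optimal;*

(b) *unless the problem is trivial, no HDA optimal subspace and no MMI optimal subspace is Bayes optimal.*

*Under HOG($d$), the same holds with LDA in place of HDA.*

Together with Proposition 1, this shows that for almost every nontrivial problem the three criteria have a common optimal subspace if $m\ge d$, and no two of them do if $m<d$.

**Proof.** We first remove the noise. Any $m$ features can be obtained from $m$ source features by applying a linear map and adding independent gaussian noise. This operation also carries the density $\phi$ of the source features to that of the given features. By data processing and Eq. (1), it improves none of the criteria. A common optimizer therefore yields a common optimizer inside the source space, and we may take $n=d$.

Let $\Theta$ be the parameter space. Fix $C\in\{{\rm H,M}\}$ and a different criterion $C'$. Cover the Grassmannian of $m$-dimensional subspaces by finitely many charts with smooth orthonormal frames. Over one chart, pairs $(S,\theta)$ with $\theta\in\Theta$ have the smooth coordinates
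$$(S,\ \alpha,\ g^1,\dots,g^{d-m},\ V).$$
Here $\alpha$ is the projected problem, and $V$ lists the class covariances of $z$ given $s$. Under HOG, $V$ is absent. We may include the parameters with source dimension below $d$, which form a null set, so that the $g^i$ range freely over admissible tuples.

Let $\mathcal M$ be the set on which $\alpha$ is reduced and $L^Cg^i=0$ for all $i$. The map $L^C$ is smooth in $\alpha$ and has rank $m$ by Lemma 3. Hence $\mathcal M$ is a smooth vector bundle over the variables $(S,\alpha,V)$. Its codimension is $m(d-m)$, the dimension of the Grassmannian, so
$$\dim\mathcal M=\dim\Theta.$$

Let $\mathcal M'\subset\mathcal M$ be defined by $L^{C'}g^1=0$, with the further requirement of a nonconstant Bayes rule when $C'={\rm B}$. By Lemma 4, for almost every $\alpha$ the fibre of $\mathcal M'$ is empty or a proper linear subspace of the fibre of $\mathcal M$. By Fubini's theorem, $\mathcal M'$ is null in $\mathcal M$.

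A smooth map between manifolds of equal dimension takes null sets to null sets. So the image of $\mathcal M'$ in $\Theta$ is null. By Lemmas 2 and 3, that image contains every problem having a common optimizer in the chart, apart from trivial problems when $C'={\rm B}$. □

### 5.2. Every configuration of means

Under HOG, LDA selects the span of the $m$ leading eigenvectors of
$$B(\pi)=\sum_{j<k}\beta_{jk}\,\pi_j\pi_k(\mu_j-\mu_k)(\mu_j-\mu_k)^\top\tag{5}$$
with all $\beta_{jk}=1$. We allow any weights $\beta_{jk}>0$ that do not depend on the priors. This includes the weighted pairwise Fisher criteria of Ref. [9].

**Proposition 5.** *Let $1\le m<d$, and fix any means that affinely span $\mathbb R^d$. Under HOG($d$):*

(a) *for almost every prior, no LDA optimal subspace is Bayes optimal, and the same holds for each weighted criterion (5);*

(b) *for a nonempty open set of priors, no MMI optimal subspace is Bayes optimal.*

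*Consequently, each of the following is equivalent to $m\ge d$: LDA is Bayes optimal for a set of priors of positive measure; MMI is Bayes optimal for all priors; the UBS model holds.*

Parts (a) and (b) are proved in Appendices A.5 and A.6. The last statement then follows from Propositions 1 and 2.

## 6. Examples

**Example 1.** Let $X_i=\gamma_iY_i+N_i$, where $\gamma_1\ge\dots\ge\gamma_n>0$, the vector $Y$ is spherically symmetric in each class, and $N$ is independent standard gaussian noise.

Let $A$ have orthonormal columns. The singular values $\lambda_i$ of $A^\top\mathrm{diag}(\gamma)$ satisfy $\lambda_i\le\gamma_i$. After a rotation, $A^\top X$ has the class laws of $(\lambda_iY_i+N_i)_{i\le m}$. These laws can be produced from $(X_i)_{i\le m}$ by multiplying by $\lambda_i/\gamma_i$ and adding gaussian noise of variance $1-\lambda_i^2/\gamma_i^2$. So the first $m$ coordinates are uniformly best, and MMI is Bayes optimal by Proposition 2.

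If $Y$ is gaussian with class-dependent variance, then $d=n$, so Proposition 1 does not apply. By Eq. (1), the same subspace is HDA optimal for all priors. Hence the null set in Proposition 4 cannot be removed, and Proposition 5 does not extend to every KAH family.

**Example 2.** Take HOG(2) with $m=1$ and means $(-a,0)$, $(a,0)$, $(0,b)$, where $a,b>0$. Fix $\pi_1/\pi_2$ and let $\pi_3$ be small. Every Bayes optimal line is then near the first axis. On such lines the third mean projects between the other two, and class 3 is never predicted. The error is $\pi_3$ plus the two-class error, so the first axis is the unique Bayes optimal line.

For LDA, the off-diagonal entry of $B(\pi)$ is $ab\,\pi_3(\pi_1-\pi_2)$. Thus, for small $\pi_3$, LDA is Bayes optimal exactly when $\pi_1=\pi_2$. The null set in Proposition 5(a) can therefore be nonempty.

## 7. Discussion and prospects

The results concern exact optimality for known distributions. They do not bound the excess error, which may be small. The exceptional null sets may also contain priors of special interest, and we make no separate claim for equal priors.

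Two questions remain open. One is whether the open set in Proposition 5(b) has full measure for every configuration of means; Proposition 4 gives this for almost every configuration. The other is to describe explicitly the KAH families that satisfy the UBS model.

## Summary

The sufficient condition $m\ge d$ of Ref. [1] is also necessary for almost every nontrivial gaussian problem. For LDA under the HOG model, it is necessary for every configuration of means and almost every prior. For general distributions, MMI is optimal under all class-dependent costs precisely when some subspace is.

## Appendix A. Proofs

### A.1. Proof of Proposition 3

Reweighting preserves ZIL, so the first claim follows from Proposition 1.

Let $m<d$. In this proof $\eta_l(x)$ denotes the posterior given all of $X$. Choose $x_0,j,k$ with $\nabla\log(p_j/p_k)(x_0)\ne0$. Choose $c$ so that exactly the classes $j,k$ have maximal posterior at $x_0$. Then $v=\nabla(\eta_j-\eta_k)(x_0)\neq0$. By the choice of $w$, we can give $X$ any density without changing $\eta$.

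The ranges of the matrices $F(x)=\sum_l\nabla\eta_l\nabla\eta_l^\top/\eta_l$ span the source subspace. Choose distinct points $x_1,\dots,x_r$, different from $x_0$, such that the average $F$ of the $F(x_i)$ has rank $d$. Choose an $m$-dimensional subspace $S_1$ of the source subspace with $v\notin S_1$.

We can write $F=\sum_{i\le d}b_ib_i^\top$ with $b_1,\dots,b_m$ spanning $S_1$. Use multiples of the $b_i^\top x$ as the first $d$ coordinates, so that $F$ is diagonal, with entries $2$ on $S_1$ and at most $1$ elsewhere.

Let $N$ be uniform on the unit ball. Put $X=x_0+\delta^4N$ with probability $1-\delta^4$, and $X=x_i+\delta N$ with probability $\delta^4/r$ for each $i\ge1$. Let $\iota$ be the chosen index and $P$ the orthogonal projector on $S$. Since $\mathbb E[N|PN]=PN$ and $\mathbb E NN^\top=I/(n+2)$, Taylor expansion gives, uniformly in $S$,
$$\mathcal H(\Omega|X_S,\iota)-\mathcal H(\Omega|X)=\delta^6\Big[\frac{\operatorname{tr}F(I-P)}{2(n+2)}+o(1)\Big],$$
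$$P_e(\Omega|X_S,\iota)-P_e(\Omega|X)=\delta^4\Big[\tfrac12\big(|v|-|Pv|\big)\,\mathbb E|N_1|+o(1)\Big].$$
The ball at $x_0$ contributes only $O(\delta^8)$ to the first line. The other balls contribute only $O(\delta^5)$ to the second.

Dropping $\iota$ can only increase both quantities. For small $\delta$ it changes neither when $S$ is fixed and the points $Px_i$ are distinct, and such $S$ are dense. As $\delta\to0$, MMI optimal subspaces therefore converge to $S_1$, while every limit of Bayes optimal subspaces contains $v$. For small $\delta$ the two sets are disjoint. □

### A.2. Proof of Lemma 2

Replace $s$ by $s_\tau=s+\tau z_ie$, where $e\in\mathbb R^m$. The weighted class densities $f_{k,\tau}$ of $s_\tau$ satisfy $\partial_\tau f_{k,\tau}|_{\tau=0}=-\partial_e(f_kg_k^i)$.

Keep $u_k^C$ fixed at its value for $\tau=0$. For $C={\rm B}$, the smooth function $\sum_k\int u_k^Cf_{k,\tau}$ is a lower bound for the Bayes accuracy of $s_\tau$. For $C={\rm M}$, it is a lower bound for $-\mathcal H(\Omega|s_\tau)$. Both bounds are exact at $\tau=0$. If $S$ is optimal, the bound is maximal at $0$, so its derivative $e^\top L^Cg^i$ vanishes.

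For HDA, differentiate Eq. (1). The variation of $\phi$ contributes nothing: $\partial_\tau\log\phi$ is quadratic and $f,\phi$ share their first two moments, so $\int f\,\partial_\tau\log\phi=\int\partial_\tau\phi=0$. The remaining derivative is $2e^\top L^{\rm H}g^i$. □

### A.3. Proof of Lemma 3

Add one feature $z$ to a feature vector $s'$. If the law of $z$ given $s'$ is the same in all classes, both criteria are unchanged. Otherwise both increase strictly. This follows from the chain rules for mutual information and for the divergences in Eq. (1), since a common conditional gaussian law is also the conditional law under $\phi$.

If the projected problem is not reduced, one feature can therefore be deleted without loss. Since $m-1<d$, some other feature has a class-dependent conditional law given the remaining ones. Adding it is a strict improvement, so $S$ was not optimal.

For the rank, suppose $e^\top L^C=0$ and take the admissible tuple
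$$g_k=\partial_e(q_k-q_1)=\partial_eu_k-\partial_eu_1.$$
We have $\int(\sum_kf_k\partial_eu_k)\,\partial_eu_1=0$. For MMI, the sum vanishes identically. For HDA, it equals $\partial_ef-f\,\partial_e\log\phi$, which is orthogonal to affine functions by moment matching. Hence
$$0=e^\top L^Cg=\sum_k\int f_k(\partial_eu_k)^2.$$
All $g_k$ vanish, and in a reduced problem this forces $e=0$. □

### A.4. Proof of Lemma 4

Ranks are unaffected by multiplying all $f_k$ by a constant or by an affine change of $s$. We may thus drop the normalization of the priors and, under HOG, allow any common scalar covariance.

A *tilt* adds the same quadratic polynomial to all $q_k$, keeping them strictly concave. Under HOG its Hessian must be scalar. Tilts leave $\eta_k$ and $D_k$ unchanged, so $L^{\rm B}$ and $L^{\rm M}$ are real-analytic on the convex set of tilts.

The maps $L^{\rm H}$ and $L^{\rm M}$ are also jointly analytic in the tilt and in constants $t_k$ added to the $q_k$. For $L^{\rm H}$ this is explicit. For $L^{\rm M}$ it follows from Eq. (3), because $\eta_k$ stays bounded and holomorphic for $|\operatorname{Im}t_k|<1$.

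A nonzero analytic minor vanishes only on a null set. By Fubini's theorem it therefore suffices, for almost every choice of the differences $q_k-q_1$, to find one tilt with rank above $m$. For part (a) we may also choose the priors.

*Step 1: concentration.* Multiply all $f_k$ by $\exp(-|s-x_0|^2/2\delta^2)$, normalize, and let $\delta\to0$. For both HDA and MMI,
$$\pi_k\to\eta_k(x_0),\quad \nu_k\to x_0,\quad \Gamma_k/\delta^2\to I,\quad a_k\to\nabla\log\eta_k(x_0),\quad T_k\to\nabla^2\log\eta_k(x_0).\tag{A.1}$$
For MMI this holds because $u_k$ is fixed and its derivatives grow polynomially.

For HDA, let $\psi_\delta$ be the logarithm of the convolution of the original $f$ with $\mathcal N(0,\delta^2I)$. Differentiating the convolution shows that the new overall mean and covariance are
$$x_0+\delta^2\nabla\psi_\delta(x_0),\qquad \delta^2I+\delta^4\nabla^2\psi_\delta(x_0).$$
Since $\psi_\delta\to\log f$ with its derivatives, the gradient and Hessian at $x_0$ of the quadratic $u_k^{\rm H}$ tend to those of $q_k-\log f$. This gives Eq. (A.1).

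*Step 2: part (b) under KAH.* For $j\ne k$, put $h=\nabla(q_k-q_j)$ and
$$\Psi(x)=\det\begin{pmatrix}\nabla^2\log\eta_k(x)&\nabla\log\eta_k(x)\\ h(x)^\top&0\end{pmatrix}\prod_{l\ne j,k}\big(q_l(x)-q_k(x)\big).$$
The pairs $(q,x)$ with $q_j(x)=q_k(x)$ form a connected analytic manifold, parametrized by $x$ and the Taylor coefficients of the $q_l$ at $x$.

The function $\Psi$ is not identically zero on this manifold. Indeed, give $q_k$ a nonzero gradient and Hessian $-2I$, and give every other $q_l$ gradient zero and Hessian $-I$. Then $\nabla^2\log\eta_k$ is negative definite and $\nabla\log\eta_k=(1-\eta_k)h$, so the determinant is nonzero. The values $q_l(x)$ can be chosen to make the product nonzero.

The projection $(q,x)\mapsto q$ is a submersion where $h\ne0$. By Fubini's theorem, for almost every $q$ each quadric $\{q_j=q_k\}$ is smooth and $\Psi\ne0$ almost everywhere on it.

A nonconstant Bayes rule has a boundary of positive $(m-1)$-dimensional measure. So there is a point $x_1$ where exactly two classes $j,k$ are maximal and $\Psi(x_1)\ne0$. Put $x_0=x_1+\tau h(x_1)$, with $\tau>0$ so small that $x_1$ is the unique nearest point of $\partial D_k$ to $x_0$ and
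$$\begin{pmatrix}\nabla^2\log\eta_k(x_0)&\nabla\log\eta_k(x_0)\\ h(x_1)^\top&0\end{pmatrix}\quad\text{is invertible.}\tag{A.2}$$

Concentrate at $x_0$, and suppose the rank is at most $m$ for every $\delta$. Tuples supported on class $k$ form a space of dimension $m+1$. Hence there is an affine function $g^\delta$, with coefficient vector of norm one, whose tuple is annihilated by both maps. Along a subsequence, $g^\delta\to g\ne0$.

The normalized surface measure with density $f_ke^{-|s-x_0|^2/2\delta^2}$ on $\partial D_k$ concentrates at $x_1$. Its tails are negligible because quadrics have polynomial area growth. Thus the Bayes equation gives $g(x_1)=0$.

The other equation is $g^\delta(\nu_k)a_k+T_k\Gamma_k\nabla g^\delta=0$. By Eqs. (A.1) and (A.2), $a_k$ has a nonzero limit, so $g^\delta(\nu_k)=O(\delta^2)$. Therefore $g(x_0)=0$, and for a subsequential limit $b$ of $g^\delta(\nu_k)/\delta^2$,
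$$\nabla^2\log\eta_k(x_0)\nabla g+b\,\nabla\log\eta_k(x_0)=0.$$
Also $h(x_1)^\top\nabla g=0$, since $g(x_0)=g(x_1)$. Eq. (A.2) gives $\nabla g=0$, so $g=0$, a contradiction.

*Step 3: part (a) under KAH.* First take two univariate classes $\mathcal N(\Delta,1)$ and $\mathcal N(0,1)$, with priors $1/3$ and $2/3$. Direct computation gives
$$\frac{T_1}{a_1}=-\frac\Delta3\quad\text{for HDA},\qquad \frac{T_1}{a_1}=-\Delta\,\frac{\int\eta_1f_1f_2/f}{\int f_1f_2/f}\quad\text{for MMI}.$$
In the variable $\ell=\log(f_1/f_2)$, the weight $f_1f_2/f$ is proportional to $e^{-(\ell+\log2)^2/2\Delta^2}/\cosh(\ell/2)$. By dominated convergence and symmetry, the last quotient of integrals tends to $1/2$ as $\Delta\to\infty$. Fix $\Delta$ so that the two ratios differ. By Eq. (3), no nonzero affine $g$ satisfies $\mathbb E_1[g\,u_1']=0$ for both criteria.

Now return to $\mathbb R^m$. Almost surely $\Lambda=\nabla^2(q_1-q_2)$ is invertible. Let $v$ be a unit eigenvector of $\Lambda$, and choose $x_\delta$ with $\delta\nabla(q_1-q_2)(x_\delta)=\Delta v$. For small $\delta$, tilt so that class 2 is $\mathcal N(x_\delta,\delta^2I)$. In the coordinates $y=(s-x_\delta)/\delta$, class 2 is standard normal, and
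$$\Gamma_1=(I-\delta^2\Lambda)^{-1},\qquad \nu_1=\Delta\Gamma_1v\in\mathbb Rv.$$

Suppose the rank is at most $m$ for all tilts and priors. Let the priors tend to $(1/3,2/3,0,\dots,0)$. By continuity, some nonzero affine $g$ satisfies $\mathbb E_1[g\nabla u_1]=0$ for both criteria in the two-class problem. With $\nu,\Gamma$ the overall mean and covariance, the HDA equation reads
$$(\nu_1-\nu)\,g(\nu_1)+(\Gamma_1-\Gamma)\nabla g=0,\qquad \Gamma_1-\Gamma=\tfrac23(\Gamma_1-I)-\tfrac29\nu_1\nu_1^\top.$$
So $(\Gamma_1-I)\nabla g\in\mathbb Rv$. The matrix $\Gamma_1-I$ is invertible and has $v$ as an eigenvector, so $g$ depends only on $v^\top y$. Normalize $g$ and let $\delta\to0$. A subsequential limit contradicts the univariate computation.

*Step 4: the HOG model.* Since $K\ge m+2$, almost surely the following holds for every pair $j,k$: the midpoint of $\nu_j,\nu_k$ and the other $K-2$ means affinely span $\mathbb R^m$.

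Let $\rho$ be a positive probability vector with $\rho_j=\rho_k$, and put $\bar\nu=\sum_l\rho_l\nu_l$. The vectors $\nu_l-\bar\nu$ with $l\ne j,k$ span $\mathbb R^m$, because a vector orthogonal to them is also orthogonal to $\nu_j+\nu_k-2\bar\nu$. Hence
$$g\mapsto\Big(\sum_l\rho_lg_l(\nu_l-\bar\nu),\ g_j-g_k\Big)\quad\text{has rank }m+1.\tag{A.3}$$

For (b), almost surely the tie hyperplanes are distinct, so there is a point $x_0$ where exactly two classes $j,k$ are maximal. Concentrate there. By Eq. (A.1), $L^C$ tends to the first component of Eq. (A.3), with $\rho=\eta(x_0)$. The facet $F_{jk}$ dominates Eq. (4), so a multiple of $L^{\rm B}$ tends to $g\mapsto(g_j-g_k)(\nu_j-\nu_k)$. The rank exceeds $m$ for small $\delta$.

For (a), take equal priors. Tilting and rescaling replace the means by $r\nu_l$, for any $r>0$, with unit covariance. The map $L^{\rm H}$ has the same row space as the first component of Eq. (A.3), with $\rho$ uniform.

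Almost surely there is a unique closest pair of means $j,k$. For any pair $a,b$, the weight of $L^{\rm M}$ in Eq. (4) is at most $\int\sqrt{f_af_b}\le e^{-r^2|\nu_a-\nu_b|^2/8}$. For the closest pair, integration over the unit ball at its midpoint gives the lower bound $e^{-r^2|\nu_j-\nu_k|^2/8-O(r)}$, since no other mean is nearer to that midpoint. This pair dominates $L^{\rm M}$ as $r\to\infty$, and Eq. (A.3) applies again. □

### A.5. Proof of Proposition 5(a)

Take $n=d$ and unnormalized priors $\pi\in(0,\infty)^K$. Put $t_k=\log\pi_k$, and let $\partial$ denote any of the derivatives $\partial/\partial t_k$.

*Step 1: algebraic dependence on the priors.* The discriminant of $B(\pi)$ is a nonzero polynomial. To see this, introduce $d+1$ affinely independent classes one at a time, each with a sufficiently small prior. Each class after the first creates one small positive eigenvalue and leaves the earlier positive eigenvalues simple.

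Outside a null set, the priors are therefore covered by balls $U$ on which the selected subspace $S(\pi)$ is unique and $B(\pi)$ has an analytic orthonormal eigenbasis that is algebraic in $\pi$. Let $\mathbb F$ be the field of those quotients of analytic functions on $U$ that are algebraic over $\mathbb R(\pi)$. It is closed under $\partial$. In the eigenbasis, $\mu_k=(\nu_k,z_k)$ has entries in $\mathbb F$, and the $\nu_k$ affinely span $\mathbb R^m$.

The functions $t^\alpha e^{\langle\gamma,t\rangle}$ are linearly independent. So the $t_k$ are algebraically independent over $\mathbb R(\pi)$, and hence over $\mathbb F$. Below, degrees refer to the polynomial ring $\mathbb F[t]$. The derivatives $\partial$ also act on the coefficients, and they never raise the degree.

We shall discard zero sets of finitely many nonzero analytic functions and pass to smaller balls. Countably many such balls still cover almost all priors.

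*Step 2: the faces of the Bayes partition.* Up to a common constant, $q_k(s)=t_k-|s-\nu_k|^2/2$. We may assume that each subfamily of the $\nu_k$ is affinely independent everywhere on $U$ or nowhere.

A dependent subfamily has a nonzero relation $\sum a_k=0$, $\sum a_k\nu_k=0$ over $\mathbb F$. A tie among its classes at any point forces $\sum a_k(t_k-|\nu_k|^2/2)=0$. The left side is a nonzero element of $\mathbb F[t]$, and we discard its zeros. Thus tied classes always have affinely independent projected means.

For an affinely independent set $\sigma$ of classes, define the following objects:

- $E_\sigma$ is the affine space on which the $q_k$, $k\in\sigma$, agree.
- $F_\sigma\subset E_\sigma$ is the polyhedron on which they are maximal.
- $o_\sigma$ is the orthogonal projection of $\nu_k$ on $E_\sigma$, and $Q_\sigma=q_k(o_\sigma)$. Neither depends on the choice of $k\in\sigma$.

No $F_\sigma$ contains a line, since the $\nu_k$ affinely span $\mathbb R^m$. So each nonempty $F_\sigma$ has a vertex $o_\tau$ with $\tau\supseteq\sigma$ and $|\tau|=m+1$. The family
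$$\mathcal K=\{\sigma:\ |\sigma|\ge2,\ F_\sigma\ne\emptyset\}$$
is thus determined by the signs of the finitely many functions $Q_\tau-q_l(o_\tau)$, and we may take it to be constant on $U$.

The coordinates of $o_\sigma$ have degree at most one. The quadratic part of $Q_\sigma$ is a semidefinite form whose kernel consists of the vectors $t$ that are constant on $\sigma$. Hence
$$\deg(Q_\sigma-Q_{\sigma'})=2\quad\text{for distinct }\sigma,\sigma'\in\mathcal K.\tag{A.4}$$

Use orthonormal coordinates $\xi$ on $E_\sigma$, centred at $o_\sigma$, with a frame over $\mathbb F$. The facets of $F_\sigma$ are the $F_\tau$ with $\tau=\sigma\cup\{l\}\in\mathcal K$. They correspond to inequalities $\langle n_\tau,\xi\rangle\le y_{\sigma\tau}$, where $n_\tau$ is a unit vector over $\mathbb F$. We have $Q_\tau=Q_\sigma-y_{\sigma\tau}^2/2$, so $y_{\sigma\tau}$ has degree exactly one.

Let $G_\sigma>0$ be the standard gaussian measure of $F_\sigma$ in these coordinates, with $G_\sigma=1$ for a vertex. Put $W_\sigma=e^{Q_\sigma}G_\sigma$. With $\varphi$ the standard gaussian density, differentiation of the moving boundary gives
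$$\partial G_\sigma=\sum_\tau\int_{F_\tau}\big(\partial y_{\sigma\tau}-\langle\partial n_\tau,\xi\rangle\big)\varphi(\xi).$$
The vector $\partial n_\tau$ is tangent to $F_\tau$. So the second term is a tangential derivative of $\varphi$, and it integrates to the facets of $F_\tau$. Consequently
$$\partial W_\sigma=(\partial Q_\sigma)W_\sigma+\kappa\sum_{|\tau|=|\sigma|+1}(\partial y_{\sigma\tau})W_\tau+\sum_{|\rho|=|\sigma|+2}b_{\sigma\rho}W_\rho.\tag{A.5}$$
The sums run over supersets of $\sigma$ in $\mathcal K$, the $b_{\sigma\rho}$ lie in $\mathbb F$, and $\kappa$ is the univariate standard normal density at zero. Downward induction on $|\sigma|$ shows that all $W_\sigma$ are analytic.

Koyama [13] obtained differential systems of this kind, and their rank, for freely varying polyhedra in general position. We need linear independence along the particular family selected by LDA. The next step uses a pole and degree argument of the type familiar from Liouville's theory of integration [14].

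*Step 3: two equations without rational solutions.* Let $Q,y\in\mathbb F[t]$ have degrees two and one. We claim:

(i) no nonzero $c\in\mathbb F(t)$ satisfies $\partial c+c\,\partial Q=0$ for all $\partial$;

(ii) no $c\in\mathbb F(t)$ satisfies $\partial c=(cy-\kappa)\,\partial y$ for all $\partial$.

In both cases $c$ would be a polynomial. Indeed, let an irreducible $h$ divide its reduced denominator to order $r\ge1$. Normalize $h$ to have leading coefficient one in a monomial order. Some $\partial h$ is nonzero, and it has a smaller leading monomial than $h$, so $h\nmid\partial h$. Then $\partial c$ has a pole of order $r+1$ along $h$, which no other term can cancel.

In (ii), choose $\partial$ with $\partial y\ne0$. Then $c\ne0$, and the right side has degree at least $\deg c+1$, which is impossible.

In (i), comparison of degrees gives $\partial Q\in\mathbb F$ for all $\partial$. Write $Q=\sum a_{ij}t_it_j+\sum b_it_i+b_0$ with $(a_{ij})$ symmetric. The quadratic terms of $\partial Q$ show that the $a_{ij}$ are real constants. The linear terms then show that each $b_i+2\sum_ja_{ij}t_j$ is constant. Algebraic independence forces all $a_{ij}=0$, a contradiction.

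*Step 4: the $W_\sigma$, $\sigma\in\mathcal K$, are linearly independent over $\mathbb F(t)$.* Order $\mathcal K$ by nondecreasing size. Suppose there are nontrivial relations $\sum c_\tau W_\tau=0$. Choose one whose first nonzero index $\sigma$ is as late as possible, and normalize it so that $c_\sigma=1$.

Apply $\partial-(\partial Q_\sigma)$ and use Eq. (A.5). The resulting relation has zero coefficients up to and including $\sigma$, so all its coefficients vanish.

For $\sigma'\ne\sigma$ of the same size, this says $\partial c_{\sigma'}+c_{\sigma'}\partial(Q_{\sigma'}-Q_\sigma)=0$. By Eq. (A.4) and (i), $c_{\sigma'}=0$. If $|\sigma|=m+1$, the original relation is now $W_\sigma=0$, which is false. Otherwise there is a set $\tau=\sigma\cup\{l\}\in\mathcal K$, and its coefficient gives
$$\partial c_\tau-c_\tau\,y_{\sigma\tau}\,\partial y_{\sigma\tau}+\kappa\,\partial y_{\sigma\tau}=0,$$
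contradicting (ii).

*Step 5: conclusion.* Suppose $S(\pi)$ is Bayes optimal on a subset of $U$ of positive measure. By Lemma 2, Eq. (4) and analyticity,
$$\sum_{\{j,k\}\in\mathcal K}W_{\{j,k\}}\frac{(\nu_j-\nu_k)(z_j-z_k)^\top}{|\nu_j-\nu_k|}=0\quad\text{throughout }U.$$
Step 4 gives $z_j=z_k$ for every $\{j,k\}\in\mathcal K$.

Take $\sigma\in\mathcal K$ with $|\sigma|=m+1$. All its pairs belong to $\mathcal K$. Hence $S(\pi)$ equals the fixed subspace $S_0=\operatorname{span}\{\mu_j-\mu_k:j,k\in\sigma\}$, which is therefore invariant under $B(\pi)$ for all $\pi\in U$. Comparing coefficients of $\pi_j\pi_k$ in Eq. (5), every difference of two means lies in $S_0$ or in $S_0^\perp$.

Since $m<d$, some $\mu_l$ lies outside the affine hull of the means in $\sigma$. Then $\mu_l-\mu_j\in S_0^\perp$ for every $j\in\sigma$. For distinct $j,k\in\sigma$, this gives $\mu_j-\mu_k\in S_0\cap S_0^\perp=\{0\}$, a contradiction. □

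### A.6. Proof of Proposition 5(b)

As in the proof of Proposition 4, take $n=d$. Both criteria are continuous in the subspace and in the prior, including on the boundary of the simplex. By compactness, the priors that admit a common optimizer form a closed set. It suffices to show that this set is not the whole closed simplex.

Suppose it is. Relabel $m+2$ affinely independent means as $\mu_0,\dots,\mu_{m+1}$. Give them weights $(\varepsilon,\rho_1,\dots,\rho_{m+1})$, where $\rho$ is a fixed positive probability vector, and give the other classes weight zero. Let $S_\varepsilon$ be a common optimizer. As $\varepsilon\to0$, it converges to
$$S_0=\operatorname{span}\{\mu_k-\mu_1:2\le k\le m+1\},$$
the unique lossless subspace, and hence the unique MMI optimum, at $\varepsilon=0$.

Choose convergent orthonormal bases of the $S_\varepsilon$. Choose unit vectors $e_\varepsilon\perp S_\varepsilon$ whose limit $e$ satisfies $\langle e,\mu_0-\mu_1\rangle\neq0$. Put $g_k=\langle e_\varepsilon,\mu_k-\mu_1\rangle$. Then $g_1=0$, and $g_0$ has a nonzero limit. Lemma 2, applied with origin $\mu_1$, gives $\sum_kg_k\ell_k^C=0$ for $C={\rm B,M}$, where
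$$\ell_k^{\rm B}=-\int_{D_k}\nabla f_k,\qquad \ell_k^{\rm M}=\int f_k\Big(\nu_k-\sum_j\eta_j\nu_j\Big).$$

The region $D_0$ eventually avoids every compact set, so $\ell_0^{\rm B}=o(\varepsilon)$. The other $\ell_k^{\rm B}$ converge to their values for the problem with $m+1$ classes. In that problem every pair of classes shares a facet, and every tuple has the form $g_k=\langle a,\nu_k\rangle+b$. By Eq. (4), $a^\top L^{\rm B}g>0$ unless $a=0$. Hence the limits of $\ell_2^{\rm B},\dots,\ell_{m+1}^{\rm B}$ are linearly independent, and the Bayes equation gives $g_k=o(\varepsilon)$ for $k\ge2$.

The MMI equation now forces $\ell_0^{\rm M}=o(\varepsilon)$. Dividing by $\varepsilon$ and passing to the limit, we obtain
$$\nu_0=\sum_{k=1}^{m+1}\nu_k\,\mathbb E_0[\eta_k^\rho].$$
Here the $\nu_k$ are the projections of the means on $S_0$, and $\eta^\rho$ is the posterior for the prior $\rho$. This identity holds for every positive $\rho$. Letting $\rho$ tend to each vertex of its simplex gives $\nu_0=\nu_k$ for all $k\ge1$. This is impossible, because $\nu_1\ne\nu_2$. □

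## References

[1] S. Petridis, S.J. Perantonis, On the relation between discriminant analysis and mutual information for supervised linear feature extraction, Pattern Recognition 37 (2004) 857–874.

[2] N. Kumar, A.G. Andreou, Heteroscedastic discriminant analysis and reduced rank HMMs for improved speech recognition, Speech Commun. 26 (1998) 283–297.

[3] R.D. Cook, L. Forzani, Likelihood-based sufficient dimension reduction, J. Am. Statist. Assoc. 104 (2009) 197–208.

[4] J.F. Silva, F. Tobar, M. Vicuña, F. Cordova, Studying the interplay between information loss and operation loss in representations for classification, arXiv:2112.15238.

[5] L. Györfi, T. Linder, H. Walk, Lossless transformations and excess risk bounds in statistical inference, Entropy 25 (2023) 1394.

[6] L.F. Guseman Jr., B.C. Peters Jr., H.F. Walker, On minimizing the probability of misclassification for linear feature selection, Ann. Statist. 3 (1975) 661–668.

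[7] M.J. Schervish, Linear discrimination for three known normal populations, J. Statist. Plann. Inference 10 (1984) 167–175.

[8] O.C. Hamsici, A.M. Martinez, Bayes optimality in linear discriminant analysis, IEEE Trans. Pattern Anal. Mach. Intell. 30 (2008) 647–657.

[9] M. Loog, R.P.W. Duin, R. Haeb-Umbach, Multiclass linear dimension reduction by weighted pairwise Fisher criteria, IEEE Trans. Pattern Anal. Mach. Intell. 23 (2001) 762–766.

[10] A. Dwivedi, S. Wang, A. Tajer, Discriminant analysis under f-divergence measures, Entropy 24 (2022) 188.

[11] J.C. Duchi, K. Khosravi, F. Ruan, Multiclass classification, information, divergence and surrogate risk, Ann. Statist. 46 (2018) 3246–3275.

[12] F. Liese, I. Vajda, On divergences and informations in statistics and information theory, IEEE Trans. Inform. Theory 52 (2006) 4394–4412.

[13] T. Koyama, Holonomic modules associated with multivariate normal probabilities of polyhedra, arXiv:1311.6905.

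[14] M. Rosenlicht, Integration in finite terms, Amer. Math. Monthly 79 (1972) 963–972.
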